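\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Necessary and Sufficient Condition for Point Identification\\ in Semi-parametric Panel Multinomial Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which covariate distributions guarantee point identification in panel multinomial choice models with fixed effects. The coefficient vector is identified throughout an open parameter set if and only if, at each point of the set, the change over time in the utility index dominates the change in no other linear index, apart from its own multiples. The result holds for any number of alternatives, any number of periods and any covariate distribution. Sufficiency needs only stationary shocks with full support. Necessity holds even when the shocks are i.i.d., independent of the covariates and fixed effects, and drawn from a known density, which can be taken arbitrarily close to the logit. We give an estimator without tuning parameters that is consistent whenever the condition holds.
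\end{abstract}

\section{Introduction}
An agent faces alternatives $k=0,\dots,K$ in each of $T\ge2$ periods. In period $t$ she selects the alternative that maximizes
\begin{equation}\label{eq:model}
\beta'X_t^k+A^k+\epsilon_t^k ,
\end{equation}
where $X_t^k\in\R^d$, $d\ge2$, is observed, $A^k$ is a fixed effect that may depend on the covariates in any way, and $\epsilon_t^k$ is a shock. The three terms are zero for $k=0$, and $\|\beta\|=1$. Let $Y_t^k$ indicate that $k$ is selected. Write $Y_t$, $A$ and $\epsilon_t$ for the vectors with coordinates $k=1,\dots,K$, write $X_t$ for the $d\times K$ matrix with columns $X_t^k$, and put $X=(X_1,\dots,X_T)$ and $D_{st}=X_t-X_s$.

Shi, Shum and Song (2016, 2018), henceforth SSS, use cyclic monotonicity to identify $\beta$ without specifying the distribution of the shocks.\footnote{Numbered results of SSS refer to the 2016 version.} Their Theorem 3.1 says when their inequalities single out $\beta$, in terms of the choice probabilities. Their Theorems 3.2 and 3.3 give two sets of sufficient conditions on the covariates. Both rely on agents whose covariates change for a single alternative. Their Theorem B.1 gives a necessary condition for binary choice. They leave its multinomial version open, citing long cycles and simultaneous changes in several alternatives as the obstacles.

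In this paper we give one condition on the covariates that is both necessary and sufficient. Define the linear space
\begin{equation}\label{eq:N}
N(\beta)=\bigl\{h\in\R^d:\ \text{for some }C<\infty,\ \|D_{st}'h\|\le C\|D_{st}'\beta\|\text{ a.s. for all }s<t\bigr\}.
\end{equation}
Our main result, Theorem \ref{thm:main}, states that for every open subset $\Theta$ of the unit sphere,
\[
\text{every }\beta\in\Theta\text{ is point identified}\quad\Longleftrightarrow\quad N(\beta)=\spn(\beta)\text{ for every }\beta\in\Theta .
\]
As in Theorems 3.2 and 3.3 of SSS, identification is required whatever the distribution of the unobservables. Both sets of conditions in SSS are special cases, and their necessary condition extends to every $K$. The theorem also covers alternative-specific time effects with bounded regressors, where the conditions of SSS cannot hold.

The equivalence is the same whether the shocks are assumed to be stationary, exchangeable, or i.i.d.\ and independent of $(X,A)$. Necessity is the harder half, because it must account for all restrictions on the joint distribution of $T$ choices. It rests on two new results. Proposition \ref{prop:stable} shows that two index paths can produce the same choice probabilities whenever their increments agree up to a small \emph{relative} error. Theorem \ref{thm:universal} constructs a single shock density under which every such pair of paths can produce the same joint distribution of choices.

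The closest work on necessity concerns binary choice with two periods, for which Manski (1987) gave sufficient conditions. Chamberlain (2010) shows that with bounded covariates and a time dummy, identification fails somewhere unless the shocks are logistic. For that design with a convex support, Zhu (2023) shows that a sign saturation condition is sufficient, and that it is necessary outside a small class of shock distributions. These two negative results cover nearly all shock distributions in one design. Ours covers a dense set of shock distributions in all designs, for all $K$ and $T$. Some exceptions are unavoidable, as the logit of Chamberlain (1980) and the distributions of Davezies, D'Haultf{\oe}uille and Mugnier (2023) show.

For multinomial choice, Pakes and Porter (2024) derive inequalities that are sharp for two periods under stationarity, and Mbakop (2023) gives an algorithm for the sharp inequalities in longer panels. We use the inequalities of the first paper and the polytope representation of the second. Further sufficient conditions for point identification appear in the 2019 version of Pakes and Porter's paper, in Chernozhukov, Fern\'andez-Val and Newey (2019), in Gao and Li (2020) and in Khan, Ouyang and Tamer (2021). We know of no earlier condition on the covariates that is necessary and sufficient when $K\ge2$.

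Section 2 studies the choice probabilities generated by an index path. Section 3 contains the identification results and examples, Section 4 gives the estimator, and Section 5 concludes. Proofs are in the appendix.

\section{Index Paths and Multinomial Choice Models}
Every $z\in\R^K$ is given the extra coordinate $z^0=0$. Let $k(z)\in\{0,\dots,K\}$ be the index of its largest coordinate, with ties broken by a fixed rule, and let $y(z)=(1\{k(z)=k\})_{k=1}^K$. A \emph{cut} is a nonempty proper subset $S$ of $\{0,\dots,K\}$. Put
\[
\osc(z)=\max_{0\le k\le K}z^k-\min_{0\le k\le K}z^k,\qquad \gap_S(z)=\min_{j\in S,\,k\notin S}(z^j-z^k).
\]
Then $\osc$ is a norm on $\R^K$, and
\begin{equation}\label{eq:gap}
\max_S\gap_S(z)\ge\osc(z)/K,\qquad \gap_S(z-\tilde z)\ge\gap_S(z)-\osc(\tilde z),\qquad \gap_{S^c}(z)=\gap_S(-z).
\end{equation}
The first inequality follows by cutting the ordered coordinates at their widest spacing.

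Call a distribution $F$ on $\R^K$ \emph{regular} if it is absolutely continuous and has support $\R^K$. Let $p_F(z)=\int y(z+\xi)\,dF(\xi)$ and $p_F^S(z)=F\{\xi:k(z+\xi)\in S\}$. The following is the strict form of the inequality of Pakes and Porter (2024).

\begin{lemma}[Cuts]\label{lem:cut}
Let $u_s,u_t\in\R^K$. If $F$ is regular and $\gap_S(u_t-u_s)>0$, then $p_F^S(u_t)>p_F^S(u_s)$.
\end{lemma}

A \emph{path} is a list $u=(u_1,\dots,u_T)$ of points of $\R^K$. Write $y(u,\xi)=(y(u_t+\xi))_{t\le T}$ and $p_F(u)=(p_F(u_t))_{t\le T}$, both in $\R^{KT}$. The \emph{histories} of $u$ are the values of $y(u,\xi)$ at those $\xi$ for which every period has a unique maximizer. Let $\cP(u)$ be their convex hull, and let
\[
H(u)=\{p\in\R^{KT}:\ p_s=p_t\text{ whenever }u_s=u_t\}.
\]

\begin{definition}[Compatibility]
Paths $u$ and $v$ are compatible if the relative interiors of $\cP(u)$ and $\cP(v)$ intersect.
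\end{definition}

\begin{lemma}[Polytope]\label{lem:poly}
\textup{(a)} $\cP(u)$ contains the origin and spans $H(u)$.

\textup{(b)} The relative interior of $\cP(u)$ is $\{p_F(u):F\text{ regular}\}$.

\textup{(c)} If $u$ and $v$ are compatible, then $H(u)=H(v)$.
\end{lemma}

\begin{proposition}[Stability]\label{prop:stable}
There is $\eta>0$, depending only on $K$ and $T$, such that $u$ and $v$ are compatible whenever
\begin{equation}\label{eq:close}
\osc\bigl((v_t-v_s)-(u_t-u_s)\bigr)\le\eta\,\osc(u_t-u_s)\quad\text{for all }s,t.
\end{equation}
\end{proposition}

The point is that $\eta$ does not depend on $u$. A path may consist of several tight groups of periods, and (\ref{eq:close}) lets each group move by much more than its diameter, so $u$ and $v$ need not have the same histories.

\medskip\noindent\textbf{Remark.} Compatibility cannot be checked two periods at a time. Let $K=2$, label three periods $0,1,2$, and take, before subtracting coordinate $0$,
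\[
u=\bigl((0,-3,-1),(-1,0,-3),(-3,-1,0)\bigr),\qquad v=\bigl((0,-1,2),(2,0,-1),(-1,2,0)\bigr).
\]
In periods $0$ and $1$ both paths admit the choice pairs $00$, $11$, $22$, $20$ and $21$. These are affinely independent in $\R^4$, so the two-period paths are compatible. The other pairs of periods follow by cyclic symmetry. But for any $\xi$, the number of periods $t$ in which alternative $t$ is chosen is at least one under $u$ and at most one under $v$. So $u$ and $v$ are not compatible.\hfill$\blacksquare$

\section{Panel Multinomial Choice Models with Fixed Effects}

\subsection{Identifying Restrictions}
Fix the distribution of $X$. A \emph{structure} is a coefficient vector together with a conditional distribution of $(A,\epsilon_1,\dots,\epsilon_T)$ given $X$. A \emph{model} is a set of structures. We consider a weak and a strong restriction.

\begin{assumption}\label{ass:weak}
There are regular distributions $F_x$, measurable in $x$, such that $E[Y_t|X]=p_{F_X}(X_t'\beta)$ for all $t$.
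\end{assumption}

\begin{assumption}\label{ass:strong}
The shocks $\epsilon_1,\dots,\epsilon_T$ are independent of $(X,A)$ and i.i.d.\ with a given everywhere positive density $f$.
\end{assumption}

\noindent\textbf{Remark.} Assumption \ref{ass:weak} holds if $A+\epsilon_t$ has the same regular distribution given $X$ in every period. It also holds under Assumptions 3.1 and 3.2 of SSS and the stationarity they maintain, when continuity is read as absolute continuity and their support condition is read conditionally on $X$. Assumption \ref{ass:strong} implies all of these restrictions on the shocks.\hfill$\blacksquare$
\medskip

Two vectors $\beta$ and $b$ are \emph{confounded} in a model if it contains a structure with coefficient $\beta$ and one with coefficient $b$ that generate the same distribution of $(X,Y_1,\dots,Y_T)$. A unit vector $\beta$ is \emph{point identified} if it is confounded with no other unit vector.

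\begin{theorem}\label{thm:universal}
Let $f_0$ be an everywhere positive density on $\R^K$ and let $0<\rho<1$. There is a $C^\infty$ density $f_1$ such that $f^*=(1-\rho)f_0+\rho f_1$ has the following property. For every $T$, every distribution of $X$ and all $\beta,b$, these statements are equivalent:

\textup{(a)} $\beta$ and $b$ are confounded under Assumption \textup{\ref{ass:weak}};

\textup{(b)} $\beta$ and $b$ are confounded under Assumption \textup{\ref{ass:strong}} with $f=f^*$;

\textup{(c)} the paths $(X_t'\beta)_{t\le T}$ and $(X_t'b)_{t\le T}$ are compatible almost surely.
\end{theorem}

Call a model \emph{admissible} if all its structures satisfy Assumption \ref{ass:weak} and, for some $f^*$ as in the theorem, it contains every structure satisfying Assumption \ref{ass:strong} with $f=f^*$. Examples are the model of SSS and the models with regular stationary, exchangeable or fully independent shocks of unknown distribution. Another is the model in which the density is known to be $f^*$, which may differ from the logit or probit density by arbitrarily little in total variation.

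\subsection{Point Identification of the Coefficients}
Theorem \ref{thm:universal} reduces identification at a given $\beta$ to a property of the covariates, stated through polytopes. On open parameter sets the polytopes can be eliminated.

\begin{theorem}[{\bfseries Necessary and Sufficient Condition}]\label{thm:main}
Let $K\ge1$ and $T\ge2$, let $X$ have any distribution, and let $\Theta$ be an open subset of the unit sphere. In every admissible model, the following are equivalent:

\textup{(a)} every $\beta\in\Theta$ is point identified;

\textup{(b)} $N(\beta)=\spn(\beta)$ for every $\beta\in\Theta$;

\textup{(c)} for every $\beta\in\Theta$ and every unit vector $b\ne\beta$, there are $s<t$ and a cut $S$ such that
\begin{equation}\label{eq:rev}
\Pr\bigl(\gap_S(D_{st}'\beta)>0,\ \gap_S(-D_{st}'b)>0\bigr)>0 .
\end{equation}
Moreover, every unit vector $\beta$ is confounded with all unit vectors of $N(\beta)$ that are close enough to it.
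\end{theorem}

Part (c) involves only two periods at a time and only marginal choice probabilities. Hence longer cycles, serial independence and independence of the shocks from $(X,A)$ never add an open set on which identification is guaranteed.

\subsection{Primitive Conditions and Examples}
Let $\mathcal Z$ be the closure of the set of scalar multiples of points in the supports of the $D_{st}$. The inequality in (\ref{eq:N}) extends to every $z\in\mathcal Z$. So each $h\in N(\beta)$ satisfies $z'h=0$ whenever $z\in\mathcal Z$ and $z'\beta=0$, which gives a rank condition.

\begin{corollary}\label{cor:rank}
Let $\Theta$ be open. Suppose that for each $\beta\in\Theta$ the columns of the matrices $z\in\mathcal Z$ with $z'\beta=0$ span $\beta^\perp$. Then every $\beta\in\Theta$ is point identified under Assumption \textup{\ref{ass:weak}}.
\end{corollary}

The conditions of SSS use only matrices with a single nonzero column. Under their Set A, every nonzero vector is that column for some $z\in\mathcal Z$, and the corollary applies to the whole sphere. Under their Set B, coordinate $j$ of the column is unrestricted and the other coordinates span $\R^{d-1}$, and the corollary applies to $\Theta=\{\beta:\beta_j\ne0\}$.

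The next corollary is the multinomial version of their Theorem B.1. It concerns the whole model and not only the cyclic monotonicity inequalities. Let $\mathbf e_j$ denote the $j$th coordinate vector.

\begin{corollary}\label{cor:finite}
Suppose that all $D_{st}$ are bounded and that their $j$th rows take finitely many values. Then in any admissible model, no unit vector $\beta\ne\mathbf e_j$ close enough to $\mathbf e_j$ is point identified.
\end{corollary}

Indeed, the nonzero values of $D_{st}'\mathbf e_j$ are bounded away from zero. For $\beta$ near $\mathbf e_j$ this gives $\|D_{st}'\mathbf e_j\|\le2\|D_{st}'\beta\|$, so $\mathbf e_j\in N(\beta)$, and the last assertion of Theorem \ref{thm:main} applies.

\medskip\noindent\textbf{Example 1 (Time Effects).} Let $T=2$ and give each alternative $k\ge1$ its own time dummy. Then $\beta=(\gamma,\alpha)$ with $\alpha\in\R^K$, and $D_{12}'\beta=Z'\gamma+\alpha$, where the matrix $Z$ holds the changes in the other covariates. Suppose that the support $\mathcal S$ of $Z$ is compact and convex with nonempty interior. For $K\ge2$ neither set of conditions in SSS can hold, because the covariates of every alternative $k\ge1$ change. The largest open set of point identified parameters is
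\[
\Theta^*=\{(\gamma,\alpha):\ z'\gamma+\alpha=0\text{ for some }z\text{ in the interior of }\mathcal S\}.
\]
To see this, note that $\gamma\neq0$ on $\Theta^*$, so $z\mapsto z'\gamma$ is onto and $\Theta^*$ is open. If $\beta\in\Theta^*$ and $h=(h_\gamma,h_\alpha)\in N(\beta)$, then $z'h_\gamma+h_\alpha$ vanishes on an open piece of the affine space $\{z:z'\gamma+\alpha=0\}$, which forces $h\in\spn(\beta)$. Conversely, by convexity, any point outside $\Theta^*$ is a limit of points with $-\alpha\notin\{z'\gamma:z\in\mathcal S\}$, and at those points $N(\beta)=\R^d$.

For $K=1$ this is the sign saturation condition of Zhu (2023). For $K\ge2$ it is not enough that sign saturation holds for each pair of alternatives. If $\mathcal S$ is the Euclidean unit ball, then $\Theta^*=\{\|\alpha\|<\|\gamma\|\}$. This excludes $\alpha=0.9\|\gamma\|(1,1)'$, although there the index change of each alternative relative to each other takes both signs.

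\medskip\noindent\textbf{Example 2 (Cyclic Monotonicity Can Fall Short).} Let $K=T=2$, and let $D_{12}$ have columns $Z$ and $Z+\mathbf e_1$, where the vector $Z$ has support $\R^d$. Then $\mathcal Z$ contains all matrices with equal columns, and every $\beta$ is point identified by Corollary \ref{cor:rank}.

Take $\beta=\mathbf e_1$. The set of $\xi$ at which the agent strictly prefers $1$ in the first period and $2$ in the second is open and nonempty. Let $F_X$ mix the standard normal distribution, with weight $1/(2\|Z\|+4)$, and the same distribution conditioned on that set. Then $\|D_{12}E[Y_2-Y_1|X]-\mathbf e_1\|\le1/2$. So every unit vector $b$ with $b_1\ge1/2$ satisfies the inequalities of SSS, which for two periods read
\begin{equation}\label{eq:cm}
b'D_{st}E[Y_t-Y_s|X]\ge0\quad\text{a.s. for all }s<t.
\end{equation}

\subsection{Bounded Covariates and Well-Behaved Shocks}
Example 2 and Theorem \ref{thm:universal} use specially chosen shocks. We now give two results that hold for every structure in a standard class.

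\begin{assumption}\label{ass:reg}
$X$ is bounded. Almost surely, the density of $F_X$ is at least $c_0g_0$, for a fixed constant $c_0>0$ and a fixed continuous positive density $g_0$. Under $F_X$ the differences $\xi^j-\xi^k$, $0\le j<k\le K$, have densities bounded by a fixed constant.
\end{assumption}

The conditions on $F_X$ hold for logit and probit shocks with bounded fixed effects.

\begin{theorem}\label{thm:reg}
Let the data be generated by a structure with coefficient $\beta$ that satisfies Assumptions \textup{\ref{ass:weak}} and \textup{\ref{ass:reg}}.

\textup{(a)} If condition \textup{(b)} of Theorem \textup{\ref{thm:main}} holds on an open set containing $\beta$, then $\beta$ is the only unit vector satisfying \textup{(\ref{eq:cm})}.

\textup{(b)} If $\min_{s<t}\|D_{st}'\beta\|$ is almost surely bounded away from zero, then every $b$ near $\beta$ is the coefficient of a structure that satisfies Assumption \textup{\ref{ass:weak}} and generates the same distribution of the data.
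\end{theorem}

Thus in Example 1, when $-\alpha\notin\{z'\gamma:z\in\mathcal S\}$, identification under Assumption \ref{ass:weak} fails for every such structure.

\section{Estimation and Consistency}
Condition (\ref{eq:rev}) suggests comparing two candidate values on the observations for which they make opposite predictions. Given an i.i.d.\ sample of $n$ agents, let $Y_{it}^S=\sum_{k\in S}Y_{it}^k$ and $[x]_+=\max\{x,0\}$, and define
\[
W_n(a,b)=\frac1n\sum_{i=1}^n\sum_{s<t}\sum_S\,(Y_{it}^S-Y_{is}^S)\Bigl[\min\bigl\{1,\ \gap_S(D_{i,st}'a),\ \gap_S(-D_{i,st}'b)\bigr\}\Bigr]_+ .
\]
This function is continuous. Let $\widehat\beta$ be any measurable choice from
\[
\arg\max_{\|a\|=1}\ \min_{\|b\|=1}W_n(a,b).
\]
Building an estimator from pairwise comparisons is an idea of Le Cam and Birg\'e; the max-min form follows Baraud, Birg\'e and Sart (2017). Chen, Gao and Wen (2025) use a different piecewise linear criterion, with a nonparametric first stage.

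\begin{theorem}[Consistency]\label{thm:cons}
Suppose that Assumption \textup{\ref{ass:weak}} holds and that $\beta$ lies in an open set $\Theta$ satisfying condition \textup{(b)} of Theorem \textup{\ref{thm:main}}. Then $\widehat\beta\to\beta$ almost surely.
\end{theorem}

If that condition fails, two points of $\Theta$ are confounded. So in an admissible model, $\widehat\beta$ is consistent throughout $\Theta$ whenever any estimator is. Unlike the estimator of SSS, it needs no moment condition and no first-stage estimate of the choice probabilities. Its computation, however, is not a convex problem.

\section{Conclusions}
Point identification on an open parameter set is decided by the spaces $N(\beta)$, which depend only on the changes in the covariates. The answer is the same for all models between stationarity and full independence, and one estimator is consistent in all identified cases. Our proof gives no explicit value for the constant in Proposition \ref{prop:stable}. Such a value would bound the size of the worst-case identified set from below when the condition fails.

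\appendix
\section{Appendix: Proofs}

\begin{proof}[Proof of Lemma \textup{\ref{lem:cut}}]
Let $m(z)=\max_{j\in S}z^j-\max_{k\notin S}z^k$. Apart from ties, $k(z)\in S$ exactly when $m(z)>0$. With $g=\gap_S(u_t-u_s)$ we have $m(u_t+\xi)\ge m(u_s+\xi)+g$. Hence
\begin{equation}\label{eq:strip}
p_F^S(u_t)-p_F^S(u_s)\ge F\{\xi:-g<m(u_s+\xi)<0\}.
\end{equation}
Let $\nu$ be the indicator vector of $S$ if $0\notin S$, and minus that of $S^c$ otherwise. Then $m(z+r\nu)=m(z)+r$. So the open set in (\ref{eq:strip}) is nonempty and has positive probability.
\end{proof}

In the next three proofs it is convenient to let $\xi$ range over $\R^{K+1}$, with $\xi^0$ free. Adding a constant to all coordinates changes no choice, so statements about almost every $\xi$ keep their meaning. For a nonempty set $S$ of alternatives, $k_S(z)$ denotes the maximizer of $z^k$ over $k\in S$.

\begin{lemma}\label{lem:indep}
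Let $a_1,\dots,a_m\in\R^K$ be distinct, and let $w_1,\dots,w_m\in\R^K$ be not all zero, with $w_t^0=0$. Then $\xi\mapsto\sum_tw_t^{k(a_t+\xi)}$ is not almost everywhere zero.
\end{lemma}

\begin{proof}
Discard the terms with $w_t=0$. Choose $t$ minimizing $\sum_ka_t^k$, and translate so that $a_t=0$. Every other $a_s$ is nonzero with nonnegative coordinate sum, so it has a positive coordinate. For $\xi$ in a small open cube around the origin, $k(a_s+\xi)$ is therefore nonzero and does not depend on $\xi^0$. Choose $k$ with $w_t^k\ne0$, and restrict to the part of the cube where $\xi^k$ is the strict maximum of $\xi^1,\dots,\xi^K$. There the function jumps by $-w_t^k$ as $\xi^0$ rises past $\xi^k$, and is otherwise constant in $\xi^0$. Fubini's theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \textup{\ref{lem:poly}}]
(a) Making $\xi^k$ large shows that choosing $k$ in every period is a history. For $k=0$ this is the origin. Clearly $\cP(u)\subseteq H(u)$. By Lemma \ref{lem:indep}, applied to the distinct points of $u$, no nonzero linear functional on $H(u)$ vanishes at all histories.

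(b) The relative interior of the convex hull of a finite set consists of the convex combinations with all weights positive. Each history is produced without ties on a nonempty open set of $\xi$, and these sets cover everything but a null set. So a regular $F$ gives all histories positive weight. Conversely, any positive weights are attained by mixing the normal distributions conditioned on these sets, and such a mixture is regular.

(c) Let $p$ be in the relative interior of $\cP(u)$. By (b), (\ref{eq:gap}) and Lemma \ref{lem:cut}, $p_s=p_t$ if and only if $u_s=u_t$. So $p$ determines $H(u)$.
\end{proof}

\begin{proof}[Proof of Proposition \textup{\ref{prop:stable}}]
Suppose that incompatible pairs $(u^n,v^n)$ satisfy (\ref{eq:close}) with constants $\eta_n\to0$, $\eta_n<1$. We pass to subsequences freely. Since $u_s^n=u_t^n$ exactly when $v_s^n=v_t^n$, we can delete repeated periods without affecting compatibility. So assume that each path has $T$ distinct points. Then $T\ge2$, because all one-period polytopes coincide.

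There are finitely many possible polytopes, so assume that $\cP(u^n)$ and $\cP(v^n)$ do not depend on $n$. By Lemma \ref{lem:poly}(a) they are full-dimensional and contain the origin, and their interiors are disjoint. A hyperplane through the origin therefore separates them. That is, there is $w=(w_1,\dots,w_T)\ne0$ such that, with $w_t^0=0$,
\begin{equation}\label{eq:sep}
\sum_tw_t^{k(u_t^n+\xi)}\ \ge\ 0\ \ge\ \sum_tw_t^{k(v_t^n+\xi)}\qquad\text{for all $n$ and almost every }\xi .
\end{equation}
The constant histories belong to both polytopes, so $\sum_tw_t=0$. Translating a path, or multiplying it by a positive number, leaves its polytope and (\ref{eq:sep}) unchanged. We shall find $\xi$ at which the two sums are equal and nonzero.

\emph{Step 1: choice of a scale.} Put $d_n(s,t)=\osc(u_t^n-u_s^n)$, and assume that all ratios of these distances, for distinct periods, converge in $[0,\infty]$. Each such distance sequence $r_n$ defines a partition of the periods, in which $s$ and $t$ share a block when $d_n(s,t)=O(r_n)$. These partitions are nested.

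Call a partition \emph{balanced} if the $w_t$ sum to zero on each block. The coarsest partition has one block and is balanced. Take the finest balanced one, with defining sequence $r_n$, and call its blocks \emph{clusters}. The relation $d_n(s,t)=o(r_n)$ gives a strictly finer partition, which either belongs to the nested family or consists of singletons. In both cases it is not balanced.

Divide both paths by $r_n$. In each cluster $G$ fix a period $t_G$. We may assume that $u_t^n-u_{t_G}^n\to a_t$ for $t\in G$. By (\ref{eq:close}), also $v_t^n-v_{t_G}^n\to a_t$. For each nonempty set $S$ of alternatives define
\[
\phi_G^S(\xi)=\sum_{t\in G}w_t^{k_S(a_t+\xi)},
\]
which depends only on the coordinates of $\xi$ in $S$. Within a cluster, the periods with a common $a_t$ form a block of the finer, unbalanced partition. Merging those periods and applying Lemma \ref{lem:indep} shows that $\phi_G^{\{0,\dots,K\}}$ is not almost everywhere zero for some $G$.

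\emph{Step 2: choice of alternatives and of a cluster.} Let $S$ be a minimal nonempty set such that $\phi_G^S$ is not almost everywhere zero for some cluster $G$. Call such clusters \emph{active}. Define
\[
\ell(z)=\sum_{j\in S,\,k\notin S}(z^j-z^k),
\]
an empty sum being zero. We may assume that a fixed active cluster $G_0$ maximizes $\ell(u_{t_G}^n)$ among the active clusters for all $n$. Translate the paths so that $u_{t_{G_0}}^n=v_{t_{G_0}}^n=0$.

Let $G\ne G_0$. Then $\osc(u_{t_G}^n)\to\infty$ and
\begin{equation}\label{eq:far}
\osc(v_{t_G}^n-u_{t_G}^n)=o\bigl(\osc(u_{t_G}^n)\bigr).
\end{equation}
Let $z_n$ be either of the sequences $u_{t_G}^n$ and $v_{t_G}^n$. We may assume that $z_n^k-\max_jz_n^j\to\bar z^k\in[-\infty,0]$ for each $k$. Let $I$ be the set of $k$ with $\bar z^k$ finite. It is nonempty and omits some alternative. Both $\bar z$ and $I$ depend on $G$ and on the path considered.

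We claim that $S\not\subseteq I$ if $G$ is active. Suppose that $S\subseteq I$. Then every term of $\ell(z_n)$ is bounded below, and for large $n$ the smallest coordinate of $z_n$ lies outside $S$. Hence $\ell(z_n)\ge\osc(z_n)-O(1)$. By (\ref{eq:far}), for either choice of $z_n$, this gives $\ell(u_{t_G}^n)>0=\ell(u_{t_{G_0}}^n)$ for large $n$. So $G$ is not active.

\emph{Step 3: choice of the shocks.} Let $E$ be the following product set of positive measure. The coordinates in $S$ range over a bounded set of positive measure on which $\phi_{G_0}^S\ne0$. Each coordinate $k\notin S$ ranges over $(-(k+1)L-1,\,-(k+1)L)$. The constant $L$ is large relative to that bounded set, to all $a_t$, and to all finite $\bar z^k$.

For almost every $\xi\in E$ there are no ties among the finite limiting utilities, so each choice in (\ref{eq:sep}) equals its limit for large $n$. A period $t\in G_0$ then chooses $k_S(a_t+\xi)$ under both paths, and $G_0$ contributes $\phi_{G_0}^S(\xi)$ to both sums. A period $t\in G\ne G_0$ chooses $k_I(\bar z+a_t+\xi)$, and there are two cases.
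\begin{itemize}
\item If $I\cap S=\emptyset$, all periods of $G$ choose the smallest element of $I$. Their contribution is zero because $\sum_{t\in G}w_t=0$.
\item If $I\cap S\ne\emptyset$, they all choose within $I\cap S$ and contribute $\phi_G^{I\cap S}(\bar z+\xi)$. This is zero almost everywhere: by minimality of $S$ if $I\cap S\neq S$, and by the claim in Step 2 otherwise.
\end{itemize}
So for almost every $\xi\in E$, both sums in (\ref{eq:sep}) eventually equal $\phi_{G_0}^S(\xi)\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:universal}}]
Clearly (b) implies (a), and (a) implies (c) by Lemma \ref{lem:poly}(b). We construct $f^*$ so that (c) implies (b). As in Chamberlain (2010), the aim is to make two convex hulls of outcome distributions intersect.

\emph{Step 1: countably many templates.} A \emph{template} consists of
\begin{itemize}
\item a panel length $T$, a space $H$ of the form $H(u)$, and an integer $B\ge1$;
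\item two finite families, indexed by $\sigma=0,1$, of open balls in $\R^K$ with rational centers and radii;
\item a label in $H\cap\{0,1\}^{KT}$ for each ball.
\end{itemize}
We require that the intersection of the convex hulls of the two sets of labels has nonempty interior $O$ in $H$. A pair of paths $(u^0,u^1)$ \emph{fits} the template if $H(u^0)=H(u^1)=H$, all their coordinates lie in $[-B,B]$, and on each ball of family $\sigma$ the history $y(u^\sigma,\xi)$ equals the label, without ties.

There are countably many templates, and the pairs that fit a given one form a Borel set. By Lemma \ref{lem:poly}(a) and (c), every compatible pair fits some template: take one small ball for each history of each path.

For $p\in O$ and $\sigma\in\{0,1\}$, write $p$ as a convex combination of the labels of family $\sigma$. Mix $C^\infty$ densities supported in the balls with the same weights. The resulting density $h_p^\sigma$ has compact support, and
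\begin{equation}\label{eq:bump}
p_{h_p^\sigma}(u^\sigma)=p\quad\text{for every pair that fits the template.}
\end{equation}

\emph{Step 2: two overlapping simplices.} Number the templates $i=1,2,\dots$, and give the $i$th the interval $J=(\rho2^{-i},\rho2^{1-i})$. Fix a template. If choices are independent over time with probabilities $p\in H$, then $(k_1,\dots,k_T)$ has probability $\prod_tp_t^{k_t}$, where here $p_t^0=1-\sum_{k\ge1}p_t^k$. Let $\mathcal R$ be the span of these polynomials on $H$. It contains the constant $1$.

Let $\iota\in H$ be the history in which $K$ is always chosen. For nonzero $R\in\mathcal R$, expand in powers of $\theta$:
\begin{equation}\label{eq:lead}
R(q\iota+\theta p)=\theta^{j}\bar R(q,p)+O(\theta^{j+1}).
\end{equation}
Here $j\ge0$ is the \emph{order} of $R$, and $\bar R$ is a nonzero polynomial on $\R\times H$, homogeneous of degree $j$ in $p$. The elements of order at least $j$, together with zero, form a subspace $\mathcal R_j$. Choose a basis $R_1=1,R_2,\dots,R_r$ of $\mathcal R$ whose elements of order $j$ form a basis of $\mathcal R_j/\mathcal R_{j+1}$ for each $j$, and let $j_l$ be the order of $R_l$.

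The $\bar R_l$ are linearly independent. Those of equal order are independent by construction, and different orders have different degrees in $p$. Being polynomials, they remain independent on $J\times O$. So there are points $(q_m,p^m)\in J\times O$, $m=1,\dots,r$, for which the matrix
\[
M=\bigl(\bar R_l(q_m,p^m)\bigr)_{l,m}
\]
is invertible. After a small perturbation, the $q_m$ are distinct.

Let $\mu=M(1/r,\dots,1/r)'$. Let $\mathcal U$ be the set of invertible matrices $\tilde M$ for which $\tilde M^{-1}\mu$ has positive entries. It is an open neighborhood of $M$. Put
\[
p^{m,\sigma}=(q_m+\sigma\theta)\iota+\theta p^m,\qquad M^\sigma=\bigl(\theta^{-j_l}R_l(p^{m,\sigma})\bigr)_{l,m}.
\]
By (\ref{eq:lead}), both $M^0$ and $M^1$ tend to $M$ as $\theta\to0$. Fix $\theta>0$ so small that both lie in $\mathcal U$ and the intervals $[q_m,q_m+2\theta]$ are disjoint subsets of $J$. Then fix $\delta>0$ such that both matrices stay in $\mathcal U$ when each $p^{m,\sigma}$ is moved by at most $\delta$ within $H$.

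\emph{Step 3: the density.} Attach the density $h_{p^m}^\sigma$ to the interval $[q_m+\sigma\theta,\,q_m+(\sigma+1)\theta]$. The rest of $J$ consists of finitely many intervals. Attach to each of them any $C^\infty$ density with compact support. Do this for all templates, and number all the resulting intervals $n=1,2,\dots$ from right to left. Let the $n$th have length $\lambda_n$ and density $h_n$, and let $B_n$ and $\delta_n$ be the constants of its template. The lengths sum to $\rho$, and the left endpoint of the $n$th interval is $\tau_n=\sum_{n'>n}\lambda_{n'}$.

Let $\zeta=(1,2,\dots,K)'$. Let $C_n$ be $\max_{n'\le n}B_{n'}$ plus a bound on the absolute coordinates of the supports of $h_1,\dots,h_n$. Put $L_0=0$, and choose $L_n>L_{n-1}+2C_n$ so large that
\begin{equation}\label{eq:tail}
\bigl\|\bigl(p_{f_0}(u_t-L_n\zeta)\bigr)_{t\le T}\bigr\|\le\delta_n
\end{equation}
for all paths of the template's length with coordinates in $[-B_n,B_n]$. This is possible because alternative $0$ is chosen with probability tending to one, uniformly, as $L_n\to\infty$. Define
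\[
f^*(\xi)=(1-\rho)f_0(\xi)+\sum_n\lambda_nh_n(\xi-L_n\zeta).
\]
The sum is locally finite, so it equals $\rho f_1$ for a $C^\infty$ density $f_1$.

Take the fixed effect $-L_n\zeta$ and an index $u_t\in[-B_n,B_n]^K$. By the spacing of the $L_n$, a shock from a component $n'>n$ leads to choice $K$, and a shock from a component $n'<n$ leads to choice $0$. Therefore
\begin{equation}\label{eq:prob}
p_{f^*}(u_t-L_n\zeta)=\tau_n\mathbf e_K+\lambda_np_{h_n}(u_t)+(1-\rho)p_{f_0}(u_t-L_n\zeta).
\end{equation}

\emph{Step 4: the fixed effects.} Suppose that (c) holds. Given $X=x$, put $u^0=(x_t'\beta)_t$ and $u^1=(x_t'b)_t$, and take the first template that this pair fits. Let $n(m,\sigma)$ be the number of its interval $[q_m+\sigma\theta,\,q_m+(\sigma+1)\theta]$, and put
\[
\tilde p^{m,\sigma}=\bigl(p_{f^*}(u_t^\sigma-L_{n(m,\sigma)}\zeta)\bigr)_{t\le T}\in H .
\]
By (\ref{eq:bump}), (\ref{eq:tail}) and (\ref{eq:prob}), this point is within $\delta$ of $p^{m,\sigma}$. So $\tilde M^\sigma=(\theta^{-j_l}R_l(\tilde p^{m,\sigma}))_{l,m}$ lies in $\mathcal U$. The vector $\pi^\sigma=(\tilde M^\sigma)^{-1}\mu$ is positive and measurable in $x$, and its entries sum to one because $R_1=1$.

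In structure $\sigma$, let $A=-L_{n(m,\sigma)}\zeta$ with conditional probability $\pi_m^\sigma$. For every $l$,
\[
\sum_m\pi_m^\sigma R_l(\tilde p^{m,\sigma})=\theta^{j_l}\mu_l ,
\]
which does not depend on $\sigma$. Since the $R_l$ span $\mathcal R$, the two structures give every sequence of choices the same probability given $X=x$. This is (b).
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:main}}]
All norms on $\R^K$ are equivalent, so we may use $\osc$ in (\ref{eq:N}).

We start with the last assertion. Taking a basis of $N(\beta)$ gives a constant $C>0$ such that, almost surely, $\osc(D_{st}'h)\le C\|h\|\osc(D_{st}'\beta)$ for all $h\in N(\beta)$ and all $s,t$. If $b\in N(\beta)$ and $\|b-\beta\|\le\eta/C$, then the paths $(X_t'\beta)_t$ and $(X_t'b)_t$ satisfy (\ref{eq:close}) almost surely. By Proposition \ref{prop:stable} and Theorem \ref{thm:universal}, $\beta$ and $b$ are confounded in every admissible model. If $\dim N(\beta)\ge2$, there are such unit vectors $b\ne\beta$. Hence (a) implies (b).

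Assume (b). Let $\beta\in\Theta$ and let $b\ne\pm\beta$ be a unit vector. For small $\lambda>0$, the vector $\beta_\lambda=\beta+\lambda b$ is a positive multiple of a point of $\Theta$, and $\beta$ is not a multiple of it. Hence $\beta\notin N(\beta_\lambda)$. So for some $s<t$, with positive probability,
\[
\osc(D_{st}'\beta)>K\osc(D_{st}'\beta_\lambda).
\]
On this event, (\ref{eq:gap}) gives a cut with $\gap_S(D_{st}'\beta)>\osc(D_{st}'\beta_\lambda)\ge0$. Since $-\lambda b=\beta-\beta_\lambda$, it also gives
\[
\lambda\gap_S(-D_{st}'b)\ge\gap_S(D_{st}'\beta)-\osc(D_{st}'\beta_\lambda)>0 .
\]
There are finitely many cuts, so (\ref{eq:rev}) holds for one of them. In particular $\Pr(\gap_S(D_{st}'\beta)>0)>0$, which is (\ref{eq:rev}) for $b=-\beta$. Hence (b) implies (c).

Assume (c), and suppose that $\beta\in\Theta$ is confounded with a unit vector $b\neq\beta$. On the event in (\ref{eq:rev}), Lemma \ref{lem:cut} makes $E[\sum_{k\in S}(Y_t^k-Y_s^k)|X]$ positive under the structure with coefficient $\beta$ and negative under the one with coefficient $b$. This is impossible, so (c) implies (a).
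\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:reg}}]
The choices at two indices $z$ and $\tilde z$ differ only if some $\xi^j-\xi^k$ falls in an interval of length at most $\osc(z-\tilde z)$. Hence, for a constant $C$,
\begin{equation}\label{eq:lip}
\|p_{F_X}(z)-p_{F_X}(\tilde z)\|\le C\|z-\tilde z\| .
\end{equation}

(a) Put $u_t=X_t'\beta$ and $\Delta=E[Y_t-Y_s|X]$. The cuts with a positive gap are the proper upper level sets of the coordinates of $D_{st}'\beta$. Summation by parts therefore gives
\[
\beta'D_{st}\Delta=\sum_S\,[\gap_S(D_{st}'\beta)]_+\bigl(p_{F_X}^S(u_t)-p_{F_X}^S(u_s)\bigr).
\]
The set in (\ref{eq:strip}) contains a segment of length at least $g$ on each line parallel to $\nu$ through the unit ball of $\nu^\perp$. As $X$ is bounded, these segments lie in a fixed compact set, on which $c_0g_0$ is bounded away from zero. So the right side of (\ref{eq:strip}) is at least a constant times $g$. With (\ref{eq:gap}) this yields $\beta'D_{st}\Delta\ge c\|D_{st}'\beta\|^2$ for some $c>0$. In particular $\beta$ satisfies (\ref{eq:cm}).

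For $b\ne\pm\beta$, take $\beta_\lambda$ as in the previous proof. By (\ref{eq:lip}),
\[
\lambda b'D_{st}\Delta=\beta_\lambda'D_{st}\Delta-\beta'D_{st}\Delta\le\|D_{st}'\beta\|\bigl(C\|D_{st}'\beta_\lambda\|-c\|D_{st}'\beta\|\bigr).
\]
Because $\beta\notin N(\beta_\lambda)$, the right side is negative with positive probability for some $s<t$. On that event $-\beta$ violates (\ref{eq:cm}) as well.

(b) For $b$ near $\beta$, the paths $v=(X_t'b)_t$ lie in a fixed compact set of paths with distinct points. Let $\Sigma(v)$ be the covariance matrix of $y(v,\xi)$ when $\xi$ has density $g_0$. It is continuous in $v$ by dominated convergence, and invertible by Lemma \ref{lem:poly}(a). So its inverse is bounded on that set. With $f_X$ the density of $F_X$, define
\[
g_X(\xi)=f_X(\xi)+g_0(\xi)\bigl(y(v,\xi)-p_{g_0}(v)\bigr)'\Sigma(v)^{-1}\bigl(p_{F_X}(u)-p_{F_X}(v)\bigr).
\]
This function integrates to one and satisfies $p_{g_X}(v)=p_{F_X}(u)$. By (\ref{eq:lip}) it is at least $c_0g_0/2$ when $b$ is close to $\beta$.

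Now set $A=0$. Draw the choices from their true joint distribution given $X$. For each $t$, draw $\epsilon_t$ from $g_X$ conditioned on $y(v_t+\epsilon_t)=Y_t$. Each $\epsilon_t$ then has density $g_X$ given $X$, and the structure with coefficient $b$ reproduces the choices.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:cons}}]
Replacing $S$ by $S^c$ and using (\ref{eq:gap}) shows that $W_n(a,b)=-W_n(b,a)$. Put $Q_n(b)=W_n(\beta,b)$ and $Q(b)=E[Q_n(b)]$. The summands are bounded and continuous in $b$ on a compact set. So $Q$ is continuous, and the uniform strong law of large numbers gives $e_n=\sup_b|Q_n(b)-Q(b)|\to0$ almost surely.

By Lemma \ref{lem:cut}, every term of $Q_n(b)$ has a nonnegative conditional mean given the covariates. So $Q\ge0$, and (\ref{eq:rev}) gives $Q(b)>0$ for $b\ne\beta$. The definition of $\widehat\beta$ implies
\[
-Q_n(\widehat\beta)=W_n(\widehat\beta,\beta)\ge\min_bW_n(\widehat\beta,b)\ge\min_bQ_n(b)\ge-e_n .
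\]
Hence $Q(\widehat\beta)\le2e_n\to0$. By compactness, $Q$ is bounded away from zero outside any neighborhood of $\beta$, so $\widehat\beta\to\beta$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Baraud, Y., L. Birg\'e and M. Sart (2017): ``A New Method for Estimation and Model Selection: $\rho$-Estimation,'' \emph{Inventiones Mathematicae}, 207, 425--517.
\item Chamberlain, G. (1980): ``Analysis of Covariance with Qualitative Data,'' \emph{Review of Economic Studies}, 47, 225--238.
\item Chamberlain, G. (2010): ``Binary Response Models for Panel Data: Identification and Information,'' \emph{Econometrica}, 78, 159--168.
\item Chen, X., W. Y. Gao and L. Wen (2025): ``ReLU-Based and DNN-Based Generalized Maximum Score Estimators,'' arXiv:2511.19121.
\item Chernozhukov, V., I. Fern\'andez-Val and W. K. Newey (2019): ``Nonseparable Multinomial Choice Models in Cross-Section and Panel Data,'' \emph{Journal of Econometrics}, 211; arXiv:1706.08418.
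\item Davezies, L., X. D'Haultf{\oe}uille and M. Mugnier (2023): ``Fixed Effects Binary Choice Models with Three or More Periods,'' \emph{Quantitative Economics}, 14; arXiv:2009.08108.
\item Gao, W. Y. and M. Li (2020): ``Robust Semiparametric Estimation in Panel Multinomial Choice Models,'' arXiv:2009.00085.
\item Khan, S., F. Ouyang and E. Tamer (2021): ``Inference on Semiparametric Multinomial Response Models,'' \emph{Quantitative Economics}, 12, 743--777.
\item Manski, C. F. (1987): ``Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data,'' \emph{Econometrica}, 55, 357--362.
\item Mbakop, E. (2023): ``Identification in Some Discrete Choice Models: A Computational Approach,'' arXiv:2305.15691.
\item Pakes, A. and J. Porter (2024): ``Moment Inequalities for Multinomial Choice with Fixed Effects,'' \emph{Quantitative Economics}, 15, 1--25.
\item Shi, X., M. Shum and W. Song (2016, 2018): ``Estimating Semi-parametric Panel Multinomial Choice Models Using Cyclic Monotonicity,'' arXiv:1604.06145; revised in \emph{Econometrica}, 86, 737--761.
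\item Zhu, Y. (2023): ``New Possibilities in Identification of Binary Choice Models with Fixed Effects,'' arXiv:2206.10475.
\end{list}

\end{document}
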